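# A Short Proof of Proportional Representation in Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate ranking of $m$ candidates is proportional if it agrees with each input ranking of weight $\alpha$ on at least $\lfloor\alpha\binom m2\rfloor$ pairs of candidates. Lederer (2025) proved that the Proportional Sequential Borda rule always returns such a ranking, because it satisfies a stronger axiom called rank-priceability. We give a short proof of this theorem that looks at a single round of the rule, namely the last one whose price is not paid in full. It needs no induction on the budget and no separate treatment of two or three remaining candidates. Together with one application of Hall's condition, the same argument shows that the Flow-adjusting Borda rule is pair-priceable. We also recover the average-utility guarantees of both rules, with their original constants.

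## 1 Introduction

Suppose that a traveller wants hotels ordered 70% by price and 30% by review score. A majoritarian aggregation method may simply return the price order and ignore the second criterion. To rule this out, Lederer, Peters, and Wąs (2024) proposed that an input ranking should agree with the output on a share of all pairs of candidates that matches its weight. This requirement is now known as *unanimous proportional justified representation* (uPJR).

Lederer (2025) showed that uPJR can always be met. The main theorem of that paper concerns the *Proportional Sequential Borda rule* (PSB), in which the input rankings receive budgets and repeatedly buy the current Borda winner. The theorem says that PSB is *rank-priceable*, and its substance is that less than one unit of money remains at the end. The original proof computes the total budget by induction until three candidates are left. It then gives a separate estimate for three candidates and distinguishes two cases for two candidates. The corresponding proof for the *Flow-adjusting Borda rule* (FB), which also protects groups of rankings, is considerably longer.

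**Our Contribution.** We reprove these results for all profiles, all numbers of candidates, and all ways of breaking ties. Call a round *underpaid* if it collects less than its price. Our proofs rest on one observation: *an underpaid round collects at least half of all remaining money.*

- We prove that PSB is rank-priceable (Theorem 3.4). By the observation, the last underpaid round, say of price $k$, leaves less than $k$. The later rounds collect at least $k-1$, so less than $1$ remains.
- We prove that FB is pair-priceable (Theorem 4.4). Here the observation follows from a lemma on Borda winners that is proved by one averaging step and Hall's condition (Lemma 4.3).
- We show that both rules give every group of weight $\alpha>0$ an average utility of at least $\frac\alpha4\binom m2-\frac3{16}$ (Theorems 3.6 and 4.5). One telescoping sum serves for both rules.

The only external result we use is the supply–demand form of Hall's theorem, and it is needed only for FB.

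**Related Work.** The rules, the priceability axioms, and the statements of our four theorems are due to Lederer (2025, Theorems 4.5, 4.6, 5.5, and 5.6). Priceability itself goes back to Peters and Skowron (2020). We follow Lederer in the routine verifications, including Propositions 3.2 and 4.2, and in bounding the winner's Borda score by the average score. The alternative "full price or half the budget" appears in that paper for the final round. Our points are that it holds in every round and that, for priceability, only the last underpaid round matters.

Lemma 4.3 extends a claim in Lederer's Appendix D, where it is proved by a case distinction for one specific total budget and at least four candidates. That proof also compares the winner with the average over a set of rivals, as do Kondratev and Nesterov (2020, Theorem 6) in their study of the Borda rule. We avoid the cases by including the winner in the set.

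The closest later work is by Aziz, Lederer, and Sharara (2026). Their Theorem 1 obtains group proportionality for a different rule, based on an eating process. Their Theorem 3 extends the uPJR guarantee of PSB to all "ratio-bounded" score systems. For Borda scores, ratio-boundedness is equivalent to $\binom k2\ge k-1$, the inequality that also ends our proof. We have not examined their proof of Theorem 3, which may share ingredients with ours. Remark 1 shows that our one-round argument proves that theorem too.

## 2 Preliminaries

Let $C$ be a set of $m\ge2$ candidates, let $\mathcal R$ be the set of strict linear orders (*rankings*) on $C$, and put $M=\binom m2$. A *profile* is a function $R:\mathcal R\to[0,1]$ whose values sum to $1$. A *subprofile* is a function $S$ with $0\le S\le R$, and its size is $|S|=\sum_\succ S(\succ)$. We write $\succ$ for input rankings and $\rhd$ for the output ranking.

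Let $A(\succ)=\{(x,y):x\succ y\}$. The *utility* of $\succ$ for $\rhd$ is $u(\succ,\rhd)=|A(\succ)\cap A(\rhd)|$. For $x\in X\subseteq C$, let $u(\succ,x,X)=|\{y\in X:x\succ y\}|$. If $\rhd=x_1,\dots,x_m$, then
$$u(\succ,\rhd)=\sum_{i=1}^{m}u(\succ,x_i,\{x_i,\dots,x_m\}).$$

### 2.1 Proportionality Axioms

**Definition 2.1 (uPJR).** A ranking $\rhd$ satisfies *uPJR* for $R$ if $u(\succ,\rhd)\ge\lfloor M R(\succ)\rfloor$ for all $\succ\in\mathcal R$.

**Definition 2.2 (sPJR).** A ranking $\rhd$ satisfies *strong proportional justified representation* (sPJR) for $R$ if every subprofile $S$ satisfies
$$\Big|A(\rhd)\cap\bigcup_{\succ:\,S(\succ)>0}A(\succ)\Big|\ge\lfloor M|S|\rfloor .$$

A rule satisfies an axiom if its output does so for every profile.

### 2.2 Budgeted Borda Rules

Both PSB and FB build the output $\rhd=x_1,\dots,x_m$ from the top. We number their rounds by their *price* $k$, which runs from $m-1$ down to $1$.

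At the start of round $k$, a set $X_k$ of $k+1$ candidates is unplaced and each ranking has a budget $b_k(\succ)$. Initially, $X_{m-1}=C$ and $b_{m-1}(\succ)=MR(\succ)$. The next position goes to a *Borda winner*, that is, a candidate $x_{m-k}$ that maximizes $\sum_\succ b_k(\succ)u(\succ,x,X_k)$ over $x\in X_k$. Ties are broken arbitrarily. We abbreviate
$$u_k(\succ)=u(\succ,x_{m-k},X_k),\qquad U_k=\sum_\succ b_k(\succ)u_k(\succ),\qquad B_k=\sum_\succ b_k(\succ).$$
Each ranking then makes a payment $p_k(\succ)\in[0,b_k(\succ)]$ and keeps $b_{k-1}(\succ)=b_k(\succ)-p_k(\succ)$. The round *collects* $P_k=\sum_\succ p_k(\succ)$, and we require $P_k\le k$. It is *underpaid* if $P_k<k$. The candidate left after round $1$ is ranked last, and $B_0$ is the unspent money.

We call any rule of this form a *budgeted Borda rule*. The prices sum to $M$, so $B_k\ge\binom{k+1}2>0$ for $k\ge1$. Each ranking assigns the values $0,\dots,k$ to the candidates in $X_k$, so the average Borda score is $kB_k/2$. Hence
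$$U_k\ge kB_k/2. \tag{a}$$

## 3 The Proportional Sequential Borda Rule and uPJR

We first recall the axiom that PSB satisfies and explain why it implies uPJR.

**Definition 3.1 (Rank-Priceability).** A ranking $\rhd=x_1,\dots,x_m$ is *rank-priceable* for $R$ if there is a function $\pi:\mathcal R\times C\to\mathbb R$ such that

1. $0\le\pi(\succ,x_i)\le u(\succ,x_i,\{x_i,\dots,x_m\})$ for all $\succ$ and $i$,
2. $\sum_i\pi(\succ,x_i)\le MR(\succ)$ for all $\succ$,
3. $\sum_\succ\pi(\succ,x_i)\le m-i$ for all $i$, and
4. $\sum_\succ\sum_i\pi(\succ,x_i)>M-1$.

**Proposition 3.2.** *Rank-priceability implies uPJR.*

*Proof.* By Conditions (2) and (4), the unspent budgets are non-negative and sum to less than $1$. So each $\succ$ spends more than $MR(\succ)-1$. By Condition (1), it spends at most the integer $u(\succ,\rhd)$. ∎

PSB is the budgeted Borda rule that splits the price in proportion to the contributions to the winner's score, with each payment capped at the available budget:
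$$p_k(\succ)=b_k(\succ)\cdot\min\Big(\frac{k\,u_k(\succ)}{U_k},\,1\Big). \tag{b}$$
The uncapped shares sum to $k$, so $P_k\le k$, as required.

**Example 3.3.** Give weight $\frac14$, and thus budget $\frac34$, to each of the rankings $xyz$, $xzy$, $yzx$, and $zyx$. All three candidates have Borda score $3$. Suppose that $x$ is chosen. The first two rankings each owe $1$ but can pay only $\frac34$, so the round collects $\frac32$ of the total budget $3$. The other two rankings disagree on $y$ and $z$, so the final round collects $\frac34$ of the remaining $\frac32$. Both rounds are underpaid, and each collects exactly half of the money.

We now prove the main theorem.

**Theorem 3.4.** *The Proportional Sequential Borda rule is rank-priceable and therefore satisfies uPJR.*

*Proof.* Let $\pi(\succ,x_{m-k})=p_k(\succ)$ and $\pi(\succ,x_m)=0$.

*Conditions (1)–(3):* The favourite candidate of $\succ$ in $X_k$ has score at least $k\,b_k(\succ)$. Hence $U_k\ge k\,b_k(\succ)$, and (b) gives $0\le p_k(\succ)\le u_k(\succ)$. Conditions (2) and (3) hold because no payment exceeds the available budget and $P_k\le k$.

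*Condition (4):* We must show that $B_0<1$. We claim:

> **(H)** Every underpaid round $k$ collects at least $B_k/2$.

Indeed, in such a round the cap in (b) binds for some ranking $\succ'$, so $U_k<k\,u_k(\succ')\le k^2$. For every ranking $\succ$, both arguments of the minimum in (b) are then at least $u_k(\succ)/k$. Thus $P_k\ge U_k/k\ge B_k/2$ by (a).

If no round is underpaid, then $B_0=0$. Otherwise, consider the last underpaid round and let $k$ be its price. By (H), it leaves no more than it collects, so it leaves less than $k$. The later rounds are paid in full and collect $\binom k2\ge k-1$. Hence $B_0<1$. ∎

The last paragraph uses nothing about PSB except (H). So every budgeted Borda rule that satisfies (H) has $B_0<1$.

**Remark 1.** The argument also proves Theorem 3 of Aziz, Lederer, and Sharara (2026). In their setting, a value $j=u(\succ,x,X_k)$ is replaced by an integer score $\sigma_k(j)$, both in the rule and in the utilities. Here $\sigma_k$ is non-decreasing and $0=\sigma_k(0)<\sigma_k(k)$. Round $k$ has price $c_k=\sigma_k(k)$, and $M$ is replaced by the sum of the prices. Let $a_k\in(0,c_k)$ be the mean of $\sigma_k(0),\dots,\sigma_k(k)$. The theorem asserts uPJR under *ratio-boundedness*, which says that $c_k^2/a_k\le1+c_1+\dots+c_k$ for all $k$.

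As above, no ranking pays more than its utility. The last underpaid round $k$, if there is one, has $U_k<c_k^2$, $P_k\ge U_k/c_k$, and $B_k\le U_k/a_k$. It therefore leaves at most
$$U_k\Big(\frac1{a_k}-\frac1{c_k}\Big)<\frac{c_k^2}{a_k}-c_k\le1+c_1+\dots+c_{k-1}.$$
The later rounds collect $c_1+\dots+c_{k-1}$, so $B_0<1$, and uPJR follows as in Proposition 3.2.

We next turn to the average utility of groups. The following lemma applies to both of our rules.

**Lemma 3.5.** *Suppose that a budgeted Borda rule satisfies (H), that $p_k(\succ)=0$ whenever $u_k(\succ)=0$, and that*
$$p_k(\succ)\le\frac{2\,b_k(\succ)u_k(\succ)}{B_k}\qquad\text{for all }\succ\text{ and all }k\ge3. \tag{c}$$
*Then $B_0\le\frac34$, and every subprofile $S$ with $|S|>0$ satisfies*
$$\frac1{|S|}\sum_\succ S(\succ)u(\succ,\rhd)\ge\frac{M|S|}4-\frac3{16}. \tag{d}$$

*Proof.* Property (H) says that $P_k\ge\min(k,B_k/2)$. For $k\ge3$, we have $B_k\ge\binom{k+1}2\ge2k$, so these rounds are paid in full. If $m\ge3$, we get $B_2=3$, then $B_1\le\frac32$, and then $B_0\le\frac34$. If $m=2$, then $B_1=1$ and $B_0\le\frac12$.

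Now define
$$s_k=\sum_{\succ:\,R(\succ)>0}\frac{S(\succ)}{R(\succ)}\,b_k(\succ),\qquad W_k=M\sum_\succ S(\succ)u_k(\succ).$$
Thus $s_k\le B_k$ is the money held by $S$, and it decreases from $s:=s_{m-1}=M|S|$ to $s_0$.

For $k\ge3$, inequality (c) and $b_k(\succ)\le MR(\succ)$ give $s_k-s_{k-1}\le2W_k/B_k$. Multiplying by $s_k+s_{k-1}\le2B_k$ yields
$$s_k^2-s_{k-1}^2\le4W_k .$$
In the last $r=\min(2,m-1)$ rounds, we use $p_k(\succ)\le b_k(\succ)u_k(\succ)$, which gives $s_r-s_0\le\sum_{k\le r}W_k$. Multiplying by $s_r+s_0\le3+\frac34<4$ yields
$$s_r^2-s_0^2\le4\sum_{k\le r}W_k .$$
Adding these inequalities, we obtain $s^2-s_0^2\le4M\sum_\succ S(\succ)u(\succ,\rhd)$. Finally, $s_0^2\le\frac34s$ because $s_0\le\frac34$ and $s_0\le s$. Division by $4s$ gives (d). ∎

**Theorem 3.6.** *The output of PSB satisfies (d) for every subprofile $S$ with $|S|>0$.*

*Proof.* We have already shown (H). By (a) and (b), the inequality in (c) holds in every round, and in particular $p_k(\succ)=0$ if $u_k(\succ)=0$. So Lemma 3.5 applies. ∎

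## 4 The Flow-adjusting Borda Rule and sPJR

To obtain sPJR, payments are attached to pairs of candidates instead of positions.

**Definition 4.1 (Pair-Priceability).** A ranking $\rhd$ is *pair-priceable* for $R$ if there is a function $\pi:\mathcal R\times A(\rhd)\to[0,1]$ such that

1. $\pi(\succ,e)=0$ whenever $e\notin A(\succ)$,
2. $\sum_e\pi(\succ,e)\le MR(\succ)$ for all $\succ$,
3. $\sum_\succ\pi(\succ,e)\le1$ for all $e\in A(\rhd)$, and
4. $\sum_\succ\sum_e\pi(\succ,e)>M-1$.

**Proposition 4.2.** *Pair-priceability implies sPJR.*

*Proof.* By Conditions (2) and (4), the rankings with $S(\succ)>0$ together spend more than $M|S|-1$. By Conditions (1) and (3), they spend at most the number of pairs in $A(\rhd)$ that one of them agrees with. This number is an integer, so it is at least $\lfloor M|S|\rfloor$. ∎

We now define FB. Let $x$ be the winner of round $k$. A *flow* assigns an amount $f(\succ,y)\ge0$ to each ranking $\succ$ and each $y\in X_k\setminus\{x\}$, such that

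- $f(\succ,y)=0$ unless $x\succ y$,
- each ranking $\succ$ sends at most $b_k(\succ)$ in total, and
- each candidate $y$ receives at most $1$ in total.

The *value* of a flow is the total amount sent, which is at most $k$. FB is the budgeted Borda rule with payments $p_k(\succ)=\sum_yf(\succ,y)$, where $f$ is a flow of maximum value. Among such flows, it takes one that minimizes $\max_\succ\frac{p_k(\succ)}{b_k(\succ)u_k(\succ)}$, with the convention $\frac00=0$.

We use the supply–demand form of Hall's theorem (Gale 1957). Consider a finite bipartite graph with non-negative real supplies on one side and demands on the other. All demands can be met exactly along the edges, without exceeding any supply, if and only if each set of demand vertices has total demand at most the total supply of its neighbours.

The next lemma says that the points of a Borda winner can be spread over its rivals so that each rival receives half of the total budget.

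**Lemma 4.3.** *Let $x$ be the winner of round $k$ of a budgeted Borda rule. There are amounts $g(\succ,y)\ge0$ for $y\in X_k\setminus\{x\}$, vanishing unless $x\succ y$, such that each ranking $\succ$ sends at most $b_k(\succ)u_k(\succ)$ and each $y$ receives exactly $B_k/2$.*

*Proof.* Fix a non-empty set $Z\subseteq X_k\setminus\{x\}$, and let $N(Z)$ be the set of rankings that put $x$ above some member of $Z$. Let $\ell(\succ)$ be the smallest of the values $u(\succ,y,X_k)$ with $y\in Z\cup\{x\}$. These values are $|Z|+1$ distinct integers, so their mean is at least $\ell(\succ)+|Z|/2$. The Borda score of $x$ is at least the mean Borda score of $Z\cup\{x\}$, and therefore
$$\frac{|Z|\,B_k}2\le\sum_\succ b_k(\succ)\big(u_k(\succ)-\ell(\succ)\big)\le\sum_{\succ\in N(Z)}b_k(\succ)u_k(\succ).$$
The second inequality holds because $\ell(\succ)\ge0$ for all rankings and $\ell(\succ)=u_k(\succ)$ outside $N(Z)$. This is Hall's condition. ∎

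**Theorem 4.4.** *The Flow-adjusting Borda rule is pair-priceable and therefore satisfies sPJR.*

*Proof.* For $x\rhd y$, let $\pi(\succ,(x,y))=f(\succ,y)$, where $f$ is the flow of the round in which $x$ is placed.

*Conditions (1)–(3):* These follow directly from the three constraints on a flow.

*Condition (4):* In round $k$, take $g$ from Lemma 4.3 and put $\lambda=\min(1/k,\,2/B_k)$. Then $\lambda g$ is a flow: each ranking sends at most $\lambda b_k(\succ)u_k(\succ)\le b_k(\succ)$, and each candidate receives $\lambda B_k/2\le1$. Its value is $k\lambda B_k/2=\min(B_k/2,\,k)$. Since FB uses a maximum flow, it satisfies (H). The last paragraph of the proof of Theorem 3.4 now gives $B_0<1$. ∎

The same flow yields the guarantee on average utility.

**Theorem 4.5.** *The output of FB satisfies (d) for every subprofile $S$ with $|S|>0$.*

*Proof.* We have just shown (H), and a ranking with $u_k(\succ)=0$ sends nothing. For $k\ge3$, we have $B_k\ge\binom{k+1}2\ge2k$, so $\lambda=2/B_k$. Then $\lambda g$ has value $k$ and is a maximum flow. In it, each ranking sends at most $2b_k(\succ)u_k(\succ)/B_k$. By its choice among maximum flows, FB satisfies (c), and Lemma 3.5 applies. ∎

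## 5 Conclusion

PSB and FB are priceable for the same reason: a round that cannot collect its price still collects half of the remaining money. For PSB, this is a consequence of the winner having at least the average Borda score. For FB, it follows by averaging over every set of candidates that contains the winner. In both cases, the last underpaid round then shows that less than one unit remains.

Example 3.3 shows that neither the factor $\frac12$ in (H) nor the bound $B_0\le\frac34$ can be improved for PSB under arbitrary tie-breaking. Our argument does not determine whether the factor $\frac14$ in (d) is optimal for either rule.
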